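# Order-Optimal Deterministic Linearly Separable Computation for Any Number of Demands and a Fixed Number of Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(K,N,S,M,K_c)$ distributed linearly separable computation (DLSC), each of $N$ workers stores $M$ of $K$ data fragments and returns one linear combination of the corresponding messages. Any $N-S$ responses must determine $K_c$ linear combinations that are chosen after the data have been placed. Mathew and Krishnan achieve $M=\frac KN(S+K_c)$ with a cyclic assignment and prove this optimal for large $K$. We ask how the load must grow with $K_c$ in their base case $K=N$. Over every finite field with more than $N$ elements, and for all $S\ge1$ and $K_c\le N-S$, we determine the optimal load up to a factor depending only on $S$. With $\beta=N/(N-K_c)$, its order is $\beta^{S/(S+1)}$ for $S\ge2$ and $\sqrt{\min\{N,\beta\ln(e\beta)\}}$ for $S=1$. For fixed $S$ and $\epsilon>0$, and $K_c\le(1-\epsilon)N$, we also show that the best cyclic assignment has load of order $\ln(eN)/\ln(eN/K_c)$. Finally, for $K_c=N-S$ and sufficiently large fields, we characterize the feasible assignments exactly.

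## I. Introduction

Gradient coding [1] allows a master to recover the sum of $K$ messages from any $N-S$ of $N$ workers, at a per-worker load of $\frac KN(S+1)$. The DLSC problem of [2] replaces the sum by $K_c$ linear combinations. For $K=N$, it is shown in [2] that load $S+1$ serves a *random* demand with any $K_c\le N-S$, with high probability over a large field. Particular demands can fail.

Mathew and Krishnan [3] require one data assignment to serve *every* demand. Using nested cyclic codes, they achieve $M=\frac KN(S+K_c)$, which is also the load of Short-Dot codes [4]. The matching converse in [3] assumes $K>(K_c-1)\binom N{N-S-K_c+1}$. This never holds when $K=N$ and $K_c\ge2$, and the near-optimality result of [4] also concerns large $K$.

Other works relax different parts of the problem. The encoding of a given matrix is sparsified further in [5]. Worst-case demands without stragglers are studied in [6], with converses based on degrees of freedom and covering designs. There the assignment depends on the demand, except in a scheme for $M\ge K/2$. Arbitrary fixed assignments are treated in [7], for random demands and without stragglers.

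For $K=N$, these results leave the optimal load between $S+1$ and $S+K_c$. We ask how much load is actually needed to serve all demands as $K_c$ ranges from $1$ to $N-S$. For fixed $S$, the answer is governed by the fraction $(N-K_c)/N$ of dimensions that the master does *not* request. Among multiples of $N$, the case $K=N$ is the only one in which the load of [3] can be improved by more than a constant factor (Remark 2).

### Our Contributions

The following results concern $K=N$, $S\ge1$, the linear encoding model of [3], and finite fields with more than $N$ elements.

- We determine the optimal load for every $K_c$, up to a factor depending only on $S$ (Corollary 1). For $S\ge2$, its order is $(N/(N-K_c))^{S/(S+1)}$. For $S=1$, an additional logarithmic factor appears. The order-optimal assignment is in general not cyclic.
- We show that an assignment serves fewer than $t$ arbitrary demands if its storage graph has *treedepth* $t$. In the other direction, any graph yields an assignment that serves a number of demands proportional to its treedepth (Theorems 2 and 3).
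- For fixed $S$ and $\epsilon$, we determine the order of the best cyclic load when $K_c\le(1-\epsilon)N$ (Theorem 4). At $K_c=\lfloor N/2\rfloor$, the load is $\Theta(N)$ in [3], $\Theta(\log N)$ for the best cyclic assignment, and $\Theta(1)$ for the best assignment.
- For $K_c=N-S$ and fields that also have more than $\binom{N-1}S$ elements, we give an exact criterion (Theorem 7). For one straggler, it shows that biplanes are optimal whenever they exist.

### A. Notation

We write $[a:b]=\{a,\ldots,b\}$ and $[N]=[0:N-1]$. Subscripts on $O$ and $\Theta$ list the parameters on which the implied constants may depend. The distance from a real number $x$ to the nearest integer is $\|x\|$.

A *code* is a subspace $\mathcal C\subseteq\mathbb F^N$, and a *check* of $\mathcal C$ is a vector in $\mathcal C^\perp$. For $\mathcal J\subseteq[N]$, the space of vectors supported in $\mathcal J$ is $\mathbb F^{\mathcal J}$. The restriction of $\mathcal C$ to $\mathcal J$ is $\mathcal C|_{\mathcal J}$, and its dimension is the *rank of $\mathcal C$ on $\mathcal J$*. The set $\mathcal J$ is an *information set* if this rank equals both $|\mathcal J|$ and $\dim\mathcal C$. To *shorten* $\mathcal C$ on $\mathcal J$ is to pass to the subcode vanishing on $\mathcal J$.

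An *elimination forest* of a graph $\Gamma$ is a rooted forest on its vertices such that every edge of $\Gamma$ joins a vertex to one of its ancestors. The *treedepth* $\operatorname{td}(\Gamma)$ is the least number of levels in such a forest [8]. It equals the largest treedepth of a component, and deleting a vertex lowers it by at most one.

### B. System Model and Problem Formulation

Let $\mathbb F=\mathbb F_q$ with $q>N$, and let $K=N$, $S\ge1$ and $1\le K_c\le N-S$. Set
$$d\triangleq N-K_c,\qquad \beta\triangleq N/d.$$
Fragment $j\in[N]$ yields a message $P_j\in\mathbb F^L$. Worker $i\in[N]$ stores the fragments in $\mathcal S_i\subseteq[N]$, and the load is $M=\max_i|\mathcal S_i|$. Smaller sets can be padded to size $M$.

After the assignment is fixed, a demand $\mathbf A\in\mathbb F^{K_c\times N}$ is revealed. Worker $i$ then sends $\sum_j\phi_{i,j}P_j$, where $\phi_{i,j}=0$ for $j\notin\mathcal S_i$. The matrix $\mathbf\Phi=[\phi_{i,j}]$ *serves* $\mathbf A$ if
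$$\operatorname{Row}(\mathbf A)\subseteq\operatorname{Row}(\mathbf\Phi(\mathcal R,:))\qquad\text{whenever }|\mathcal R|=N-S.$$
The assignment is *universal* if every demand is served by some such $\mathbf\Phi$. Restricting to full-rank demands gives the same notion.

An assignment is *cyclic* if $\mathcal S_i=\mathcal S_0+i \pmod N$ for an arbitrary set $\mathcal S_0$. Up to renumbering the workers, this is the class used in [3]. We write $M^\star$ for the least load of a universal assignment, and $M^\star_{\rm cyc}$ for the least load of a universal cyclic one.

## II. Proposed Framework and Cyclic Constructions

In this section, we reduce the problem to finding a subcode of $\mathcal Q\triangleq\ker\mathbf A$ whose checks can be computed locally. We then give two constructions based on this reduction.

### A. General Framework Based on Subcodes of the Demand Kernel

Call a base assignment $(\mathcal T_i)_{i\in[N]}$ *admissible* if the following holds for every demand. There is an $S$-dimensional subcode $\mathcal H\subseteq\mathcal Q$ and a basis of $\mathcal H^\perp$ whose $N-S$ members can be given to distinct workers, with the check given to worker $i$ supported in $\mathcal T_i$.

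Enlarging $\operatorname{Row}(\mathbf A)$ to $\mathcal H^\perp$ is the virtual-demand idea of [2]. Here $\mathcal H$ will be fitted to the assignment rather than drawn at random. Straggler tolerance then comes from a Reed–Solomon version of the diagonal code of [9].

**Lemma 1.** *If $(\mathcal T_i)$ is admissible, then $\mathcal S_i=\bigcup_{t=-S}^S\mathcal T_{i+t}$, with indices modulo $N$, is universal. It is cyclic if $(\mathcal T_i)$ is cyclic.*

*Proof.* List the checks as $\boldsymbol\psi_0,\ldots,\boldsymbol\psi_{N-S-1}$, in increasing order of their workers. The worker given $\boldsymbol\psi_t$ lies in $[t:t+S]$, so $\boldsymbol\psi_t$ is supported in $\mathcal S_i$ for every $i\in[t:t+S]$. Choose distinct $\alpha_0,\ldots,\alpha_{N-1}\in\mathbb F$ and put
$$f_t(z)=\prod_{i\in[N]\setminus[t:t+S]}(z-\alpha_i),\qquad \mathbf\Phi(i,:)=\sum_tf_t(\alpha_i)\boldsymbol\psi_t.$$
The evaluation vector of $f_t$ has support $[t:t+S]$. Thus $\mathbf\Phi$ respects the assignment, and the $f_t$ form a basis of the polynomials of degree less than $N-S$. Any $N-S$ rows of $\mathbf\Phi$ therefore span $\mathcal H^\perp\supseteq\operatorname{Row}(\mathbf A)$. ∎

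Our constructions partition $[N]$ into intervals called *buckets*. A bucket is regarded both as a set of fragments and as a set of workers. For $w\le N$, there is a partition into $\lfloor N/w\rfloor$ buckets with sizes in $[w:2w-1]$.

### B. Digit-Based Cyclic Construction

For integers $p\ge2$ and $n\ge1$, let $\mathcal D(p,n)$ be the set of integers $t$ with $|t|<n$ such that one of the $S$ base-$p$ digits of $t\bmod p^S$ is zero. Then
$$|\mathcal D(p,n)|\le 2Sn/p+Sp^{S-1}.\tag{1}$$

**Lemma 2.** *Let $z_0,\ldots,z_{S-1}$ lie in an interval of at most $n$ integers. There is a residue class modulo $p^S$ such that every $i$ in both the interval and the class satisfies $\{z_0,\ldots,z_{S-1}\}\subseteq i+\mathcal D(p,n)$.*

*Proof.* Choose the digits of $i\bmod p^S$ from lowest to highest, selecting digit $s$ so that digit $s$ of $(z_s-i)\bmod p^S$ vanishes. Later choices do not affect this digit. ∎

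Take $p=\lceil N^{1/(S+1)}\rceil$ and $w=Sp^S$. If $w>N$, let every worker store everything. Otherwise, use buckets with sizes in $[w:2w-1]$ and set
$$\mathcal T_i=i+\big(\mathcal D(p,N)\cup[-2w:2w]\big)\pmod N.$$

Let $\mathcal H$ be any $S$-dimensional subcode of $\mathcal Q$, with information set $\mathcal Z$. Every worker stores its own bucket. By Lemma 2, each bucket $\mathcal B$ has $S$ workers that also store $\mathcal Z$.

Choose an information set $\mathcal J$ of $\mathcal H|_{\mathcal B\setminus\mathcal Z}$. For each $j\in\mathcal J$, give one of these $S$ workers the check expressing coordinate $j$ through $\mathcal Z$. For each other $j\in\mathcal B\setminus\mathcal Z$, give an unused worker of $\mathcal B$ the check expressing coordinate $j$ through $\mathcal J$. The resulting $N-S$ checks form a triangular system, so they are a basis of $\mathcal H^\perp$. Lemma 1 and (1) give the following theorem.

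**Theorem 1.** *For every $K_c\le N-S$, we have $M^\star_{\rm cyc}=O_S(N^{S/(S+1)})$.*

### C. Treedepth-Based Construction

Let $\Gamma$ be a graph whose vertices $v$ index buckets $\mathcal B_v$, each of size at least $w\ge S$. In the *bucket assignment* of $\Gamma$, every worker stores its own bucket and all adjacent buckets. Suppose that $K_c<(w-S+1)\operatorname{td}(\Gamma)$.

For a vertex set $\mathcal U$, let $\mathcal B_{\mathcal U}$ be the union of its buckets, and put $\mathcal Q_{\mathcal U}=\mathcal Q\cap\mathbb F^{\mathcal B_{\mathcal U}}$. Consider the inequality
$$\operatorname{rank}\mathbf A(:,\mathcal B_{\mathcal U})=|\mathcal B_{\mathcal U}|-\dim\mathcal Q_{\mathcal U}<(w-S+1)\operatorname{td}(\Gamma[\mathcal U]).\tag{2}$$
It holds for the full vertex set and fails for the empty set. Choose a minimal $\mathcal U$ satisfying it.

The graph $\Gamma[\mathcal U]$ is connected, since a component of largest treedepth also satisfies (2). Moreover, $\mathcal Q_{\mathcal U}$ has rank at least $S$ on $\mathcal B_v$ for every $v\in\mathcal U$. Otherwise, removing $v$ would lower the left side of (2) by at least $w-S+1$ and the right side by at most that amount.

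Now pick $S$ vectors of $\mathcal Q_{\mathcal U}$ in turn, keeping their restrictions to every $\mathcal B_v$, $v\in\mathcal U$, independent. Each choice must avoid at most $N<q$ proper subspaces, so this is possible. Their span $\mathcal H$ has an information set in each of these buckets.

Fix a rooted spanning tree of $\Gamma[\mathcal U]$ and an information set $\mathcal Z$ in the root bucket. Give each worker $j\notin\mathcal Z$ one check:

- if $j$ is in the root bucket, the check expressing coordinate $j$ through $\mathcal Z$;
- if $j$ is in another bucket of $\mathcal U$, a check expressing coordinate $j$ through the parent bucket;
- if $j\notin\mathcal B_{\mathcal U}$, the check $x_j=0$.

These checks are again triangular. This proves the next theorem.

**Theorem 2.** *If all buckets have size at least $w\ge S$ and $K_c<(w-S+1)\operatorname{td}(\Gamma)$, then the bucket assignment of $\Gamma$ is admissible.*

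Treedepth also limits every assignment. Define the *storage graph* on $[N]$ by joining two fragments whenever some worker stores both.

**Theorem 3.** *The storage graph of a universal assignment has treedepth greater than $K_c$.*

Theorem 3 is proved in Appendix A. In Appendix B, we apply both theorems to circulant graphs and obtain the following.

**Theorem 4.** *Let $\Lambda=\ln(eN)/\ln(eN/K_c)$. Then $M^\star_{\rm cyc}\ge\Lambda/5$. If $K_c\le(1-\epsilon)N$ with $0<\epsilon<1$, then also $M^\star_{\rm cyc}=O_\epsilon(S\Lambda)$.*

**Remark 1.** In the Reed–Solomon realization of [3], each worker stores $M$ consecutive fragments. For $18S\le M\le N$, the largest $K_c$ for which this assignment is universal is $\Theta(M\ln(eN/M))$. For the upper bound, delete $M$ consecutive vertices of the storage graph and then bisect repeatedly, deleting $M$ vertices at each cut. This gives treedepth at most $M(3+\log_2(N/M))$. For the lower bound, apply Theorem 2 and Lemma 1 with $w=\lfloor M/9\rfloor$ to a path on $m=\lfloor N/w\rfloor$ vertices, whose treedepth is $\lceil\log_2(m+1)\rceil$.

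## III. Order-Optimal Construction

We now drop the cyclic restriction. The digit construction is applied within groups of $O_S(\beta)$ fragments, and the groups are tied together through shared sets called *hubs*.

Fix $\theta_0=\theta_0(S)\ge2$ such that $\theta\ge544S^3\ln(e\theta)$ for all $\theta\ge\theta_0$, and put
$$k=\left\lfloor\min\{d/(7S^2),\,N/\theta_0\}\right\rfloor.$$
If $k=0$, then $N=O_S(\beta)$, and we use Theorem 1. Otherwise, set
$$\theta=N/k,\qquad p=\lceil\theta^{1/(S+1)}\rceil,\qquad w=4Sp^S,\qquad n=\lceil2\theta\rceil+2w.$$
Note that $\theta_0\le\theta=O_S(\beta)$. If $w>N$, let every worker store everything. Otherwise, form $m=\lfloor N/w\rfloor$ buckets with sizes in $[w:2w-1]$. Merge runs of at most $\lceil m/k\rceil$ consecutive buckets into at most $k$ *groups*. Each group is an interval of at most $n$ integers.

The construction rests on three lemmas, proved in Appendix C.

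**Lemma 3.** *There is a graph $\Gamma$ on $m$ vertices, with degrees bounded by an absolute constant, with the following property. If $\mathcal U,\mathcal U'$ are disjoint and joined by no edge, then $m-|\mathcal U'|\ge4|\mathcal U|$ or $m-|\mathcal U|\ge4|\mathcal U'|$.*

**Lemma 4.** *There is a list of $mp^S$ subsets of $[N]$, called hubs, each of size $O_S(\sqrt{\theta\ln(e\theta)})$, such that for any two disjoint $k$-sets, at least $7S^2k$ hubs meet both.*

**Lemma 5.** *For these groups and hubs, every code $\mathcal Q$ of dimension at least $7S^2k$ has a subcode $\mathcal C$ with an information set partitioned into nonempty sets $\mathcal V_1,\ldots,\mathcal V_S$ such that:*

1. *every group on which $\mathcal C$ is nonzero meets every $\mathcal V_s$;*
2. *each $\mathcal V_s$ is the vertex set of a tree whose edges can be assigned to distinct hubs containing them.*

**Data assignment.** The set $\mathcal T_i$ contains the bucket of worker $i$, the buckets adjacent to it in $\Gamma$, and $(i+\mathcal D(p,n))\cap[N]$. In addition, the first $w/4$ workers of each bucket store one hub each, with every hub going to $S$ workers. By (1),
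$$|\mathcal T_i|=O_S\big(\beta^{S/(S+1)}+\sqrt{\beta\ln(e\beta)}\big).$$

**The subcode and its checks.** Apply Lemma 5 to $\mathcal Q=\ker\mathbf A$. Let $\mathcal H$ consist of the words of $\mathcal C$ that are constant on each $\mathcal V_s$. It has dimension $S$. In each group $\mathcal G$ on which $\mathcal C$ is nonzero, pick one element of every $\mathcal V_s$. These elements form an information set $\mathcal Z_{\mathcal G}$ of $\mathcal H$. We use three kinds of checks:

- *Tree checks:* $x_j=x_{j'}$ for each edge $\{j,j'\}$ of the $S$ trees.
- *Attachment checks:* for each bucket $\mathcal B$ in such a group $\mathcal G$, at most $S$ checks expressing an information set of $\mathcal H|_{\mathcal B}$ through $\mathcal Z_{\mathcal G}$.
- *Local checks:* a basis of $\mathcal H^\perp\cap\mathbb F^{\mathcal B}$ for every bucket $\mathcal B$.

Together they span $\mathcal H^\perp$. To see this, let $\mathbf x$ satisfy all of them. By the tree checks, we may subtract a word of $\mathcal H$ so that $\mathbf x$ vanishes on every $\mathcal V_s$. The attachment checks then make $\mathbf x$ vanish on an information set of each $\mathcal H|_{\mathcal B}$. This set is empty in the groups where $\mathcal C$ vanishes. The local checks give $\mathbf x|_{\mathcal B}\in\mathcal H|_{\mathcal B}$, so $\mathbf x=\mathbf 0$.

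The local checks are independent. Extend them to a basis of $\mathcal H^\perp$ using checks of the other two kinds.

**Distributing the checks.** Give each selected tree check to a worker storing its hub. This is possible because each hub has $S$ workers and is used at most once per tree. By Lemma 2, the second run of $w/4$ workers in a bucket of $\mathcal G$ includes $S$ workers that store $\mathcal Z_{\mathcal G}$. Give them that bucket's selected attachment checks.

Each bucket now has between $w/2$ and $2w$ unused workers, and between $w/2$ and $2w$ local checks. In total, the unused workers outnumber the local checks by $S$. We match local checks to unused workers by Hall's theorem.

Let $\mathcal U$ be a set of buckets, and let $\mathcal U'$ contain the buckets neither in nor adjacent to $\mathcal U$. Every worker outside $\mathcal U'$ stores a bucket of $\mathcal U$. It suffices to show that the unused workers outside $\mathcal U'$ are at least as many as the local checks in $\mathcal U$. Lemma 3 leaves two cases.

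- If $m-|\mathcal U'|\ge4|\mathcal U|$, there are at least $2w|\mathcal U|$ such workers, which is enough.
- If $m-|\mathcal U|\ge4|\mathcal U'|$, then $\mathcal U'$ has at most $2w|\mathcal U'|\le\frac w2(m-|\mathcal U|)$ unused workers. This is at most the number of local checks outside $\mathcal U$, and subtracting from the totals gives the claim.

Hence $(\mathcal T_i)$ is admissible, and Lemma 1 yields the following theorem.

**Theorem 5.** *For every $K_c\le N-S$, we have $M^\star=O_S\big(\beta^{S/(S+1)}+\sqrt{\beta\ln(e\beta)}\big)$.*

Appendix A proves the corresponding lower bounds.

**Theorem 6.** *Let $M$ be the load of a universal assignment.*

1. *If $N\ge(4e)^{2S}$, then $M>(\beta/(4S^2))^{S/(S+1)}$.*
2. *If $\beta\ge4$, then $M>\frac14\sqrt{\min\{N,\beta\ln\beta\}}$.*

In the excluded cases, $\beta=O_S(1)$ and the bound $M\ge1$ suffices. Theorems 1, 5 and 6 therefore give our main result.

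**Corollary 1.** *Let $K=N$, $q>N$, $S\ge1$ and $1\le K_c\le N-S$. With $\beta=N/(N-K_c)$,*
$$M^\star=\begin{cases}\Theta\big(\sqrt{\min\{N,\beta\ln(e\beta)\}}\big),&S=1,\\[3pt]\Theta_S\big(\beta^{S/(S+1)}\big),&S\ge2.\end{cases}$$

**Remark 2.** For $K\ge2N$, a degrees-of-freedom count of the kind used in [6] shows that the load of [3] is within a factor of three of optimal. A fixed assignment allows at most $q^{NM}$ encoding matrices. Each serves at most $q^{NK_c}$ of the $q^{KK_c}$ demands, so $NM\ge K_c(K-N)\ge KK_c/2$. Every fragment also needs $S+1$ copies, so $NM\ge K(S+1)$. Thus $3M\ge\frac KN(S+K_c)$. Together with Corollary 1, this gives the order of the optimal load for fixed $S$, every $K_c$ and every multiple $K$ of $N$, over the finite fields to which [3] applies.

## IV. The Extreme Case $K_c=N-S$

When $K_c=N-S$, a full-rank demand leaves no freedom in the choice of $\mathcal H$. Universality then has an exact combinatorial description, proved in Appendix D.

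**Theorem 7.** *Let $K_c=N-S$ and $q>\max\{N,\binom{N-1}S\}$. An assignment is universal if and only if, for every $\mathcal I\subseteq[N]$ with $|\mathcal I|>S$, at least $|\mathcal I|$ workers each store more than $S$ fragments of $\mathcal I$.*

To illustrate, let $S=1$. Every pair of fragments must be stored together twice, so
$$M(M-1)\ge2(N-1).\tag{3}$$
Equality forces the sets $\mathcal S_i$ to form a *biplane*, that is, a symmetric $2$-$(N,M,2)$ design.

Conversely, every biplane is universal. The condition is immediate for $|\mathcal I|=2$. For $|\mathcal I|\ge3$, we follow the usual proof of Fisher's inequality. Keep the blocks that contain at least two points of $\mathcal I$, and let $r_j$ of them contain $j\in\mathcal I$. Then $r_j\ge2$. If $r_j=2$, both blocks contain $\mathcal I$, which is impossible because two blocks of a biplane share exactly two points. The incidence vectors of the points of $\mathcal I$ therefore have the positive definite Gram matrix $2\cdot\mathbf 1\mathbf 1^T+\operatorname{diag}(r_j-2)$. So at least $|\mathcal I|$ blocks were kept.

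For example, take $N=K=37$, $S=1$, $K_c=36$ and
$$\mathcal S_0=\{1,7,9,10,12,16,26,33,34\},$$
the nonzero fourth powers modulo $37$. Its cyclic shifts form a biplane. They serve every demand with $M=9$, which is optimal by (3). The load $S+K_c$ for these parameters is $37$.

## V. Conclusion

For $K=N$ and a fixed number of stragglers, we determined the order of the load needed to serve all linear demands from one data assignment. It stays bounded while a constant fraction of the dimensions is unrequested, and it grows to order $N^{S/(S+1)}$ at $K_c=N-S$. Cyclic assignments lose a logarithmic factor when $K_c/N$ is a constant in $(0,1)$. We have not determined the sharp dependence on $S$, or the best cyclic load when $N-K_c$ is unbounded but $o(N)$.

## Appendix A: Proofs of Theorems 3 and 6

**Lemma 6.** *If $\mathbf\Phi$ serves a nonzero demand $\mathbf A$, then $\ker\mathbf\Phi\subseteq\ker\mathbf A$ and $\dim\ker\mathbf\Phi\ge S$.*

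*Proof.* The inclusion is immediate. Let $\mathbf a$ be a nonzero row of $\mathbf A$. Since $\mathbf\Phi$ is square, the code $\{\mathbf y:\mathbf y\mathbf\Phi\in\mathbb F\mathbf a\}$ has dimension $\dim\ker\mathbf\Phi+1$. If this is at most $S$, choose the stragglers to include an information set of this code. The vector that decodes $\mathbf a$ is then a nonzero codeword vanishing on an information set, which is impossible. ∎

*Proof of Theorem 3.* Suppose the storage graph has an elimination forest with at most $K_c$ levels. Let the nonzero rows of $\mathbf A$ be the indicator vectors of the levels. If $\mathbf\Phi$ serves $\mathbf A$, Lemma 6 gives a nonzero $\mathbf x\in\ker\mathbf\Phi$.

Each $\mathcal S_i$ meets at most one component of the graph induced on the support of $\mathbf x$. We may therefore set $\mathbf x$ to zero outside one component and remain in $\ker\mathbf\Phi$. A connected vertex set has exactly one vertex on the highest level that it meets. The corresponding row of $\mathbf A$ does not annihilate $\mathbf x$, contradicting Lemma 6. ∎

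*Proof of Theorem 6, part 1.* Put $\ell=2S^2d$. We claim that every set $\mathcal I$ of $\ell$ fragments includes $S+1$ fragments stored at one worker.

Suppose that $\mathcal I$ does not. There are at most $\min\{N,\ell^S\}\le\ell N^{1-1/S}$ distinct nonempty sets $\mathcal S_i\cap\mathcal I$, and each supports at most $2q^{S-1}$ one-dimensional subspaces. These lines span $\mathbb F^{\mathcal I}$, since every fragment is stored somewhere. Let $\mathcal W$ be the family of $(\ell-S)$-dimensional subspaces spanned by such lines. Using $\ell-S\ge\ell/2$ and $N<q$, we obtain
$$|\mathcal W|\le\left(\frac{2e\ell N^{1-1/S}q^{S-1}}{\ell-S}\right)^{\ell-S}\le\big(4e\,q^{S-1/S}\big)^\ell.$$

Draw $\ell-d$ vectors independently and uniformly from $\mathbb F^{\mathcal I}$. The probability that some member of $\mathcal W$ contains them all is at most
$$|\mathcal W|\,q^{-S(\ell-d)}\le\big(4e\,q^{-1/(2S)}\big)^\ell<1.$$
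Fix vectors for which this does not occur. Let the rows of $\mathbf A$ be these vectors and the $N-\ell$ unit vectors outside $\mathcal I$, for a total of $K_c$ rows.

If $\mathbf\Phi$ serves $\mathbf A$, then by Lemma 6 its kernel lies in $\mathbb F^{\mathcal I}$ and has dimension at least $S$. Hence $\mathbf\Phi(:,\mathcal I)$ has rank at most $\ell-S$, and its row space extends to a member of $\mathcal W$. That row space contains the chosen vectors, a contradiction. The claim follows.

We finish with the deletion argument of [10]. Keep each fragment independently with probability $\rho=M^{-(S+1)/S}$. Then delete one element from every surviving $(S+1)$-set that is stored at one worker. The expected number of remaining fragments is at least
$$\rho N-N\binom M{S+1}\rho^{S+1}\ge\rho N/2.$$
The claim gives $\rho N/2<2S^2d$, which is the stated bound. ∎

*Proof of Theorem 6, part 2.* We use the averaging argument familiar from lower bounds for dispersers [11]. Suppose that $M^2\le\min\{N,\beta\ln\beta\}/16$. The closed neighborhoods in the storage graph have total size at most $NM^2$, so at least $N/2$ of them have size at most $2M^2$. A uniformly random $d$-set misses any given one of these with probability at least
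$$\left(1-\frac{2M^2}{N-d}\right)^d\ge\left(1-\frac{4M^2}N\right)^d\ge e^{-8M^2/\beta}\ge\beta^{-1/2}.$$
Some $d$-set therefore misses at least $N/(2\sqrt\beta)\ge d$ closed neighborhoods. This gives two disjoint $d$-sets with no edge between them. Deleting all other vertices shows that the treedepth is at most $(N-2d)+d=K_c$, contradicting Theorem 3. ∎

## Appendix B: Proof of Theorem 4

**Lower bound.** We may assume that $0\in\mathcal S_0$. The components of the storage graph are the cosets of the subgroup generated by $\mathcal S_0$, and they are isomorphic. Identify this subgroup with $\mathbb Z_n$. By Theorem 3, $n>K_c$.

Put $r=\lceil6N/K_c\rceil$ and suppose that $r^{2M}<n$. By the pigeonhole principle, there is a nonzero $t\in\mathbb Z_n$ with $\|ts/n\|<r^{-2}$ for all $s\in\mathcal S_0$. Place vertex $j$ at $tj/n$ on the circle $\mathbb R/\mathbb Z$.

The occupied points are equally spaced and equally populated. Their spacing is less than $r^{-2}$, because $\mathcal S_0$ generates $\mathbb Z_n$ and hence $ts\ne0$ for some $s\in\mathcal S_0$. Thus a half-open arc of length $r^{-2}$ holds at most $2n/r^2$ vertices. Adjacent vertices are at distance less than $2r^{-2}$.

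Divide the circle into $r$ runs of $r$ such arcs, and delete the vertices in the first two arcs of every run. This removes at most $4n/r$ vertices and leaves components of size at most $2n/r$. The treedepth is then at most $6n/r\le K_c$, a contradiction.

Therefore $r^{2M}\ge n>K_c$. Since $r\le(eN/K_c)^2$, we get
$$\Lambda=1+\frac{\ln K_c}{\ln(eN/K_c)}\le1+4M\le5M.$$

**Upper bound.** If $N<200S/\epsilon^2$, store everything. Otherwise, choose a prime $m$ between $\epsilon N/(4S)$ and $\epsilon N/(2S)$. Use the buckets $\mathcal B_v=\{j:\lfloor jm/N\rfloor=v\}$ for $v\in\mathbb Z_m$, and put
$$w=\lfloor N/m\rfloor,\qquad \gamma=\frac{K_c}{(1-\epsilon/2)N}\le\min\{1-\epsilon/2,\ 2K_c/N\}.$$
We have $(w-S+1)m>(1-\epsilon/2)N$. Theorem 2 therefore applies whenever $\operatorname{td}(\Gamma)\ge\gamma m$.

Suppose that $\Gamma$ is circulant with symmetric connection set $\mathcal E$. In its bucket assignment, worker $i$ stores only fragments $j$ for which $j-i$ is within $N/m$ of some $aN/m$ modulo $N$, with $a\in\mathcal E\cup\{0\}$. After Lemma 1, this tolerance becomes $N/m+S$. Storing all such fragments gives a cyclic assignment of load $O_\epsilon(S(|\mathcal E|+1))$. It remains to obtain treedepth at least $\gamma m$ with $|\mathcal E|=O_\epsilon(\Lambda)$.

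For each $u\in[1:m]$, some $u$-set has fewer than $\operatorname{td}(\Gamma)$ outside neighbors. Indeed, take the last $u$ vertices in a depth-first preorder of an optimal elimination forest. Every outside neighbor is a proper ancestor of the first of them. So it suffices to find one $u$ for which every $u$-set has at least $\gamma m$ outside neighbors.

*Case $\gamma>10^{-5}$.* Here $\ln m=O(\Lambda)$. By the Alon–Roichman theorem [12], some circulant multigraph on $\mathbb Z_m$ of degree $O_\epsilon(\ln m)$ has all nontrivial normalized eigenvalues at most $\epsilon/8$ in absolute value. Take $u=\lceil\epsilon m/8\rceil\le\epsilon m/4$. By the expander mixing lemma [13], at most $(\epsilon m/8)^2/u\le\epsilon m/8$ vertices have no neighbor in a given $u$-set. That set has at least $(1-3\epsilon/8)m\ge\gamma m$ outside neighbors.

*Case $\gamma\le10^{-5}$.* Put $\delta=\sqrt{2\gamma}$ and $h=\lceil8\ln m/\ln(1/\gamma)\rceil=O(\Lambda)$. Draw $a_1,\ldots,a_h$ independently and uniformly from the nonzero residues, and use the generators $\pm a_i$. For fixed $t\ne0$, each event $\|ta_i/m\|<\delta$ has probability at most $3\delta$. At least half of these events occur with probability at most
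$$2^h(3\delta)^{h/2}=(12\delta)^{h/2}\le\gamma^{h/8}\le1/m.$$
Some choice avoids this for all $m-1$ values of $t$. Since $1-\cos2\pi x\ge8\|x\|^2$, its normalized spectral gap is
$$\min_{t\ne0}\frac1h\sum_{i=1}^h\big(1-\cos(2\pi ta_i/m)\big)\ge4\delta^2=8\gamma.$$
Every $u$-set thus has at least $2h\cdot8\gamma u(m-u)/m$ outgoing edges, and hence at least $8\gamma u(m-u)/m$ outside neighbors. For $u=\lfloor m/2\rfloor$, this is at least $\gamma m$. ∎

## Appendix C: Proofs of Lemmas 3–5

*Proof of Lemma 3.* For some absolute $\eta>0$ and every $m$, there is a bounded-degree graph on $m$ vertices in which each set $\mathcal U$ with $|\mathcal U|\le m/2$ has at least $\eta|\mathcal U|$ outside neighbors [13]. Fix $r$ with $(1+\eta)^r\ge4$, and let $\Gamma$ join vertices at distance at most $2r$ in this graph. The radius-$r$ neighborhoods of $\mathcal U$ and $\mathcal U'$ are disjoint, so one of them has at most $m/2$ vertices. Suppose it is that of $\mathcal U$. Then it has at least $4|\mathcal U|$ vertices and avoids $\mathcal U'$. The other case is symmetric. ∎

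*Proof of Lemma 4.* Let $g=\lceil\sqrt{544S^3\theta\ln(e\theta)}\rceil$. Form each hub from two batches of $g$ independent uniform fragments. A batch meets a given $k$-set with probability at least $1-e^{-g/\theta}\ge\frac12\min\{1,g/\theta\}$. There are $mp^S\ge N/(8S)$ hubs. Since $\theta\ge\theta_0$, the expected number meeting two given $k$-sets is
$$\nu\ge\frac N{32S}\min\{1,g/\theta\}^2\ge17S^2k\ln(e\theta).$$
By the Chernoff bound, the number is below $\nu/2$ with probability at most $e^{-\nu/8}<(e\theta)^{-2k}$. There are at most $(e\theta)^{2k}$ pairs of $k$-sets, and $\nu/2\ge7S^2k$. ∎

For Lemma 5 and Theorem 7, we use the following theorem of Rado and Perfect [14]. Let $(\mathcal E_a)_{a\in\mathcal A}$ be a finite family of sets of vectors. Call a subset of $\mathcal A$ *free* if one vector can be chosen from each of its sets so that the chosen vectors are linearly independent. The free sets are the independent sets of a matroid, whose rank is
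$$\min_{\mathcal J\subseteq\mathcal A}\Big(\dim\operatorname{span}\bigcup_{a\in\mathcal J}\mathcal E_a+|\mathcal A\setminus\mathcal J|\Big).\tag{4}$$

*Proof of Lemma 5.* We maintain a subcode $\mathcal C\subseteq\mathcal Q$ and an information set partitioned into $\mathcal Y_1,\ldots,\mathcal Y_S,\mathcal Z$, where $\mathcal Z$ has at most $S$ elements in each group. We also maintain sets $\mathcal X_1,\ldots,\mathcal X_S$ on which $\mathcal C$ vanishes. A group is *live* if $\mathcal C$ is nonzero on it.

Initially, $\dim\mathcal C=7S^2k$, each $\mathcal Y_s$ has $7Sk$ elements, and the other sets are empty. The code and the sets $\mathcal Y_s$ will only shrink. We repeat the three steps below, preserving for every $s$ the invariant
$$|\mathcal X_s|<k,\quad\text{and at most }|\mathcal X_s|\text{ hubs meet both }\mathcal X_s\text{ and }\mathcal Y_s.\tag{5}$$

*Step 1: remove groups of low rank.* While some $t\ge1$ live groups have a union on which $\mathcal C$ has rank less than $St$, shorten $\mathcal C$ on that union. Choose the new information set inside the old one. A group is removed at most once, so all executions of this step together lower the dimension by at most $Sk$.

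*Step 2: spread the information set.* Identify coordinates with the columns of a generator matrix of $\mathcal C$. Consider the family consisting of $S$ copies of each live group and one singleton for each element of $\bigcup_s\mathcal Y_s$. The current information set shows that its matroid has rank $\dim\mathcal C$. By Step 1 and (4), the copies of the groups form a free set. Extend it to a free set of size $\dim\mathcal C$.

The chosen columns form a new information set. It consists of a subset of each $\mathcal Y_s$, which replaces $\mathcal Y_s$, and a new $\mathcal Z$ with exactly $S$ elements in every live group. Number these elements $1,\ldots,S$ within each group. Let $\mathcal V_s$ be $\mathcal Y_s$ together with the elements numbered $s$. Property 1 of the lemma now holds.

Step 3 will lower the dimension by exactly the number of elements it adds to the sets $\mathcal X_s$. By (5), the total loss of dimension so far is therefore at most $2Sk$. Also $|\mathcal Z|\le Sk$. Hence the sets $\mathcal Y_s$ have lost at most $3Sk$ elements altogether, and
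$$|\mathcal Y_s|\ge4Sk\qquad\text{for every }s.\tag{6}$$

*Step 3: find the trees or discard a small set.* If property 2 holds, stop. Otherwise, let it fail for $\mathcal V_s$. Associate with each hub the differences of unit vectors $\mathbf e_j-\mathbf e_{j'}$, where $j,j'\in\mathcal V_s$ lie in that hub. This family has rank at most $|\mathcal V_s|-2$, since $|\mathcal V_s|-1$ independent representatives would form the required tree.

Take a minimizing set $\mathcal J$ in (4). Its hubs connect $\mathcal V_s$ into some number $t$ of components, and their vectors span dimension $|\mathcal V_s|-t$. Thus $t\ge2$, and at most $t-2$ hubs meet more than one component.

Since $t-2<7S^2k$, Lemma 4 forbids splitting the components into two families that each contain at least $k$ elements. Some component therefore has at least $k$ elements. Otherwise, a minimal union of components of size at least $k$ would have size below $2k$, and by (6) it would give a forbidden split.

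Let $\mathcal X$ be the complement of this large component in $\mathcal V_s$. Then $t-1\le|\mathcal X|<k$, and fewer than $|\mathcal X|$ hubs meet both $\mathcal X$ and $\mathcal V_s\setminus\mathcal X$. Shorten $\mathcal C$ on $\mathcal X$, delete $\mathcal X$ from the information set, and add it to $\mathcal X_s$.

The set $\mathcal X$ was part of an information set, so it is disjoint from the old $\mathcal X_s$. The second part of (5) is therefore preserved, and now $|\mathcal X_s|<2k$. By (6), we still have $|\mathcal Y_s|\ge k$. If $|\mathcal X_s|\ge k$, Lemma 4 would give at least $7S^2k$ hubs meeting both $\mathcal X_s$ and $\mathcal Y_s$, which is too many. So the first part of (5) is preserved as well.

Every round that does not stop lowers $\dim\mathcal C$. The process therefore ends with both properties satisfied, and the sets $\mathcal V_s$ are nonempty by (6). ∎

## Appendix D: Proof of Theorem 7

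*Necessity.* Given $\mathcal I$, choose $\mathbf A$ whose kernel is an $[|\mathcal I|,S]$ Reed–Solomon code supported on $\mathcal I$. If $\mathbf\Phi$ serves $\mathbf A$, then any $N-S$ rows of $\mathbf\Phi$ form a basis of $\operatorname{Row}(\mathbf A)$. A check involving at most $S$ coordinates of $\mathcal I$ must vanish on $\mathcal I$. The rows of workers storing at most $S$ fragments of $\mathcal I$ thus lie in a space of dimension $N-|\mathcal I|<N-S$. Since any $N-S$ rows are independent, there are at most $N-|\mathcal I|$ such workers.

*Sufficiency.* Let $\mathbf A$ have full rank, so that $\dim\mathcal Q=S$. Put $\mathcal E_i=\mathcal Q^\perp\cap\mathbb F^{\mathcal S_i}$. For a set $\mathcal J$ of at most $N-S$ workers, let $\mathcal I$ be an information set of $\mathcal C=(\sum_{i\in\mathcal J}\mathcal E_i)^\perp$.

For $i\in\mathcal J$, we have $\mathcal C|_{\mathcal S_i}\subseteq\mathcal Q|_{\mathcal S_i}$, and hence $|\mathcal I\cap\mathcal S_i|\le S$. If $|\mathcal I|>S$, the hypothesis gives $|\mathcal J|\le N-|\mathcal I|$. If $|\mathcal I|\le S$, the same inequality is immediate. Therefore
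$$\dim\sum_{i\in\mathcal J}\mathcal E_i=N-|\mathcal I|\ge|\mathcal J|.$$
By (4), every set of $N-S$ workers is free.

Write row $i$ of $\mathbf\Phi$ with indeterminate coefficients in a basis of $\mathcal E_i$. For each response set, the determinant of its rows, expressed in a basis of $\operatorname{Row}(\mathbf A)$, is a nonzero polynomial. The product of these determinants has degree at most $\binom{N-1}S<q$ in each variable. It is therefore nonzero at some point over $\mathbb F$, and that point gives a matrix $\mathbf\Phi$ serving $\mathbf A$. ∎
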